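# The Minty principle can fail for Lipschitz pseudoinvex functions with a discontinuous skew kernel

Claude

*Autonomous unpublished manuscript*

**Abstract** Rezaie and Zafarani showed that efficient solutions of a locally Lipschitz pseudoinvex vector problem with a skew kernel solve a Minty variational-like inequality, in which each test point must admit one suitable choice of Clarke subgradients. We prove that the converse is false, even under Condition (C) and C-pseudomonotonicity. We construct a differentiable bicriteria problem on $\mathbb R^8$ with no efficient solution, for which every closed set of weakly efficient points is the Minty solution set for some such kernel. The kernels are obtained by transfinite recursion. For skew kernels with Condition (C), the converse does hold if the kernel is continuous in one argument, or if the objectives are $C^1$, or semialgebraic on $\mathbb R^N$.

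**Keywords** Minty variational principle · Pseudoinvex functions · Condition (C) · Clarke subdifferential

**Mathematics Subject Classification** 26B25 · 49J52 · 90C29 · 49J40

## 1 Introduction

Giannessi [6] characterized the efficient solutions of a differentiable convex vector problem as the solutions of a Minty vector variational inequality. This equivalence is known as the Minty principle. Yang, Yang and Teo [14] extended it to pseudoconvex functions. Yang and Yang [12] extended it to differentiable pseudoinvex functions, using a skew kernel that satisfies Condition (C) of Mohan and Neogy [9].

Rezaie and Zafarani [11] replaced gradients by Clarke subdifferentials. They proved that efficient solutions solve the resulting Minty inequality, and they related this inequality to its Stampacchia and perturbed versions under C-pseudomonotonicity. They did not obtain the other half of the Minty principle. Al-Homidan and Ansari [1] later treated nonsmooth invex functions. Further variants, which differ in the generalized convexity assumed and in the quantification over subgradients, appear in Long, Peng and Wu [7] and Ansari, Rezaie and Zafarani [2].

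Testing such results is difficult because few kernels with Condition (C) are available. Zălinescu [15] found errors in some of the published examples. The criterion of Craven and Glover [5] and the recent constructions of Nishioka [10] provide kernels, but do not ensure skewness or Condition (C).

We show that the missing half of the Minty principle is false in the setting of [11]. Under pseudoinvexity, skewness and Condition (C), the Minty solution set lies between the efficient and the weakly efficient set. For one fixed function on $\mathbb R^8$, *every* closed set between these bounds occurs for a suitable kernel, although the lower bound is empty and the upper bound is a hypersurface. We know of no earlier counterexample on an open set under these hypotheses. The main tool is a theorem that builds skew kernels with Condition (C) from data attached to single pairs of points.

Section 2 fixes the notation. Section 3 gives the general bounds and sufficient conditions for the Minty principle. Kernels are constructed in Sect. 4, and the counterexamples are in Sect. 5.

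## 2 Preliminaries

Let $X$ be a real Banach space and $\eta:X\times X\to X$ a map, called a kernel. Let $K\subseteq X$ be open and invex, that is, $y+\lambda\eta(x,y)\in K$ for $x,y\in K$ and $\lambda\in[0,1]$. The components of $f=(f_1,\dots,f_n):K\to\mathbb R^n$ are locally Lipschitz, and $C=\mathbb R^n_+\setminus\{0\}$.

For a locally Lipschitz real function $h$, write $h^\circ$ and $\partial h$ for the Clarke derivative and subdifferential. We use the following facts from [4, Chap. 2].

- The set $\partial h(x)$ is nonempty, convex and weak* compact. It contains $0$ if $x$ is a local minimizer.
- One has $h^\circ(x;v)=\max\langle\partial h(x),v\rangle$ and $h^\circ(x;-v)=(-h)^\circ(x;v)$.
- (Lebourg's theorem.) If $[x,y]$ lies in the domain, then $h(y)-h(x)\in\langle\partial h(w),y-x\rangle$ for some $w\in(x,y)$.
- In $\mathbb R^N$, $\partial h(x)$ is the convex hull of the limits of gradients $\nabla h(x_k)$ with $x_k\to x$.

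We put $\langle\partial f(x),v\rangle=\prod_i\langle\partial f_i(x),v\rangle\subseteq\mathbb R^n$.

**Definition 2.1** A kernel is *admissible* if it is skew, that is, $\eta(x,y)=-\eta(y,x)$, and satisfies Condition (C):
$$\eta(y,y+\lambda\eta(x,y))=-\lambda\eta(x,y),\qquad \eta(x,y+\lambda\eta(x,y))=(1-\lambda)\eta(x,y)$$
for all $x,y\in X$ and $\lambda\in[0,1]$.

**Definition 2.2** [11] In each item the implication is required for all $x,y\in K$.

1. $h$ is *pseudoinvex* if $h(x)<h(y)$ implies $\langle\xi,\eta(x,y)\rangle<0$ for all $\xi\in\partial h(y)$.
2. $h$ is *quasiinvex* if $h(x)\le h(y)$ implies $\langle\xi,\eta(x,y)\rangle\le0$ for all $\xi\in\partial h(y)$.
3. $\partial f$ is *C-pseudomonotone* if $\langle\partial f(x),\eta(y,x)\rangle\subseteq C$ implies $\langle\partial f(y),\eta(x,y)\rangle\subseteq-C$.

We call $f$ pseudoinvex or quasiinvex when all its components are.

A point $y\in K$ is *efficient* if $f(y)-f(x)\notin C$ for all $x\in K$. It is *weakly efficient* if $f(y)-f(x)\notin\operatorname{int}C$ for all $x\in K$. These points form the sets $E$ and $W$, respectively.

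The Minty, Stampacchia and perturbed inequalities of [11] ask for $y\in K$ such that
$$\langle\partial f(x),\eta(x,y)\rangle\not\subseteq-C\quad\forall x\in K,\tag{MVLI}$$
$$\langle\partial f(y),\eta(x,y)\rangle\not\subseteq-C\quad\forall x\in K,\tag{SVLI}$$
and, for some $t_0\in(0,1)$,
$$\langle\partial f(y+t\eta(x,y)),\eta(x,y)\rangle\not\subseteq-C\quad\forall x\in K,\ \forall t\in(0,t_0].\tag{PVLI}$$
Their solution sets are denoted by $S_M$, $S_S$ and $S_P$.

## 3 Pseudoinvex functions and skew kernels

Throughout this section $\eta$ is admissible. The arguments adapt those of [11,12,14] and identify what a counterexample has to avoid. Identity (1) below goes back to [13]. In view of the objection raised in [15], we include its proof.

**Lemma 3.1** *Let $h$ be pseudoinvex and $x,y\in K$. Put $v=\eta(x,y)$, $y_t=y+tv$ and $x_t=x-(1-t)v$.*

1. *$\eta(y_s,y_t)=(s-t)v$ for $s,t\in[0,1]$.*
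2. *$h(x_t)=h(y_t)$ for $t\in[0,1]$. In particular, $h(x)=h(y+v)$.*
3. *If $h(x)\le h(y)$, then either $h$ is constant on $[y,y+v]$, or $\langle\partial h(y_t),v\rangle\subseteq(-\infty,0)$ for all sufficiently small $t\ge0$.*

*Proof* (1) Condition (C) gives $\eta(x,y_t)=(1-t)v$. For $t<s$ we have $y_s=y_t+\frac{s-t}{1-t}\eta(x,y_t)$, so $\eta(y_t,y_s)=(t-s)v$. Skewness gives the remaining cases.

(2) By skewness, $x_t=x+\eta(y_t,x)$. Hence $\eta(y_t,x_t)=0=\eta(x_t,y_t)$. Pseudoinvexity excludes both strict inequalities between $h(x_t)$ and $h(y_t)$.

(3) Suppose $h(y_s)<h(y)$ for some $s$. For small $t\ge0$ we have $t<s$ and $h(y_s)<h(y_t)$, so (1) gives the second alternative.

Otherwise $h(y_t)\ge h(y)=h(y_1)$ for all $t$. If this inequality were strict at some $t$, comparison with $y_0$ and with $y_1$ would give both $\langle\xi,v\rangle>0$ and $\langle\xi,v\rangle<0$ for $\xi\in\partial h(y_t)$. □

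The first two inclusions below are from [11, Theorems 4.1 and 4.4].

**Theorem 3.1** *If $f$ is pseudoinvex, then $E\subseteq S_M\subseteq S_P\subseteq W$ and $S_S\subseteq W$.*

*Proof* Let $y\notin S_M$. Then $\langle\partial f(x),w\rangle\subseteq C$ for some $x$ and $w=\eta(y,x)$. Pseudoinvexity gives $f(x)\le f(y)$ componentwise. Since $0\notin C$, there is an $i$ with $\min\langle\partial f_i(x),w\rangle>0$. Thus $f_i(x+tw)>f_i(x)$ for small $t>0$. Both alternatives of Lemma 3.1(3), with $x$ and $y$ interchanged, fail for $f_i$. Hence $f_i(y)>f_i(x)$ and $y\notin E$.

The inclusion $S_M\subseteq S_P$ follows from $\eta(y_t,y)=tv$.

Finally, suppose $f(y)-f(x)\in\operatorname{int}C$. By Lemma 3.1(2), no component is constant on $[y,y+v]$. Therefore $\langle\partial f(y_t),v\rangle\subseteq-\operatorname{int}C$ for all small $t\ge0$, and $y\notin S_P\cup S_S$. □

**Theorem 3.2** *Let $h$ be pseudoinvex. If $h$ is $C^1$, or if $\eta$ is continuous in its second argument, then $h$ is quasiinvex.*

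*Proof* The $C^1$ case follows from Lemma 3.1(3). In the other case, skewness makes $\eta$ continuous in its first argument too. It suffices to consider $h(x)=h(y)$. Put $v=\eta(x,y)$.

Suppose $x$ is not a global minimizer. Then $0\notin\partial h(x)$, so there are $x_k\to x$ with $h(x_k)<h(y)$. For $\xi\in\partial h(y)$, passing to the limit in $\langle\xi,\eta(x_k,y)\rangle<0$ gives $\langle\xi,v\rangle\le0$.

Suppose $x$ is a global minimizer. Let $\Lambda$ be a Lipschitz constant near $y$, and let $\varepsilon>0$. Choose a small ball about $y$ on which $\|\eta(x,\cdot)-v\|\le\varepsilon$. Take $w$ and $w+\lambda v$ in this ball, with $\lambda>0$ and $h(w+\lambda v)>h(w)$. Let $t$ be the largest number in $[0,\lambda]$ with $h(w+tv)=h(w)$. Lebourg's theorem on $[w+tv,w+\lambda v]$ gives a point $w'$ with $h(w')>h(x)$, and $\xi\in\partial h(w')$, such that
$$h(w+\lambda v)-h(w)=(\lambda-t)\langle\xi,v\rangle\le(\lambda-t)\langle\xi,v-\eta(x,w')\rangle\le\lambda\Lambda\varepsilon .$$
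Hence $h^\circ(y;v)\le0$. □

**Remark 3.1** A similar statement in [11, Remark 3.1] is deduced from [11, Theorem 3.2(2)]. We avoid that theorem because it fails as stated. For $\eta(x,y)=x-y$, the function $h(t)=\min\{t,0\}$ is prequasiinvex, yet $h(1)=h(0)$ and $1\in\partial h(0)$.

A locally Lipschitz function $h$ on $\mathbb R^N$ is *path differentiable* if, for every absolutely continuous curve $\gamma$, one has $\langle\partial h(\gamma(t)),\gamma'(t)\rangle=\{(h\circ\gamma)'(t)\}$ for almost all $t$. Clarke regular functions and semialgebraic functions have this property [3, Corollary 2 and Proposition 2].

**Theorem 3.3** *Let $f$ be pseudoinvex. Then $E=S_M=S_P$ in each of the following cases:*

1. *$f$ is quasiinvex, which holds in particular under either hypothesis of Theorem 3.2;*
2. *$K=X=\mathbb R^N$ and every $f_i$ is path differentiable.*

*In case (1), also $S_S\subseteq E$.*

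*Proof* Let $f(y)-f(x)\in C$ and use the notation of Lemma 3.1. At least one component is nonconstant on $[y,y+v]$. Every such component satisfies $\langle\partial f_i(y_t),v\rangle\subseteq(-\infty,0)$ for small $t\ge0$.

A constant component satisfies $\langle\partial f_i(y_t),v\rangle\subseteq(-\infty,0]$ for all $t\in[0,1)$ in case (1), and for almost all $t$ in case (2). So $\langle\partial f(y_t),v\rangle\subseteq-C$ for arbitrarily small $t>0$, and also for $t=0$ in case (1). Theorem 3.1 completes the proof. □

## 4 Construction of admissible kernels

From now on $K=X$. In this section $X=\mathbb R^N$, and $\mathfrak c$ denotes the cardinality of the continuum. The next notion depends only on $f$.

**Definition 4.1** A vector $v$ is a *link from $q$ to $p$* if the points $q_t=q+tv$ and $p_t=p-(1-t)v$ satisfy the following for all $s,t\in[0,1]$ and all $i$:

- (L1) $f(q_t)=f(p_t)$;
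- (L2) if $f_i(q_s)<f_i(q_t)$, then $(s-t)\langle\xi,v\rangle<0$ for all $\xi\in\partial f_i(q_t)\cup\partial f_i(p_t)$.

The *segments* of the link are $[q_0,q_1]$ and $[p_0,p_1]$. Its *lines* are $q+\mathbb Rv$ and $p+\mathbb Rv$.

By Lemma 3.1, applied to $(p,q)$ and $(q,p)$, the vector $\eta(p,q)$ is a link whenever $\eta$ is admissible and $f$ is pseudoinvex. Conversely, links chosen separately for different pairs need not form an admissible kernel, since Condition (C) ties the choices together. We show that they can be reconciled if there are enough of them.

**Definition 4.2** A subset of $X$ is *thick* if it contains $\mathfrak c$ vectors of which any three are linearly independent.

A linear subspace of dimension at most two contains at most two of these vectors. A thick set therefore remains thick after the removal of fewer than $\mathfrak c$ such subspaces. The curves $(w,r,r^2)$ and $(w,r,r^2,r^3)$, $r>0$, show that $\{w\}\times\mathbb R^2$ is thick for $w\ne0$, and that $\{w\}\times\mathbb R^3$ is always thick.

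**Theorem 4.1** *Write each two-element subset of $X$ in one way as $\{p,q\}$, and let $V(p,q)$ be a thick set of links from $q$ to $p$. Let $D\subseteq X$. For $y\in D$, let $V(y)$ be a thick set of vectors $v$ that are links from $y$ to $y+v$. Then there is an admissible kernel $\eta$ such that:*

1. *$f$ is pseudoinvex;*
2. *for $x\ne y$, both points lie on the segments of one of the given links, and $\eta(x,y)$ is a multiple of that link;*
3. *for each $y\in D$, there is $v\in V(y)$ with $\eta(y+v,y)=v$.*

*Proof* (a) *Blocks.* Let $v$ be a link from $q$ to $p\neq q$, with either $v\notin\mathbb R(p-q)$ or $v=p-q$. In the first case its segments are disjoint. In the second, $p_t=q_t$. So each point of the segments has a unique index $t$.

The *block* of the link consists of the ordered pairs
$$(q_s,q_t),\ (p_s,p_t)\quad(s,t\in[0,1]),\qquad (p_s,q_t),\ (q_t,p_s)\quad(0\le t\le s\le1).$$
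For a pair $(x,y)$ in the block, where $x$ has index $s$ and $y$ has index $t$, put $\eta(x,y)=(s-t)v$. The block is symmetric, and this partial kernel is skew.

For $\lambda\in[0,1]$, the point $y'=y+\lambda\eta(x,y)$ lies on the same segment as $y$. Its index $t+\lambda(s-t)$ is between $t$ and $s$. Hence $(y,y')$ and $(x,y')$ belong to the block, and their values are $-\lambda\eta(x,y)$ and $(1-\lambda)\eta(x,y)$. Thus Condition (C) holds within the block. By (L1) and (L2), so does the implication defining pseudoinvexity.

(b) *Selection.* There is one task for each two-element set $\{p,q\}$ and one for each $y\in D$. Well-order the tasks so that each has fewer than $\mathfrak c$ predecessors. We select blocks recursively so that no two share a pair off the diagonal. At any stage, the family $\mathcal L$ of lines of the links already selected has cardinality less than $\mathfrak c$.

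Consider a task $\{p,q\}$. If $(p,q)$ lies in an earlier block, do nothing. Otherwise use thickness to choose $v\in V(p,q)$ outside the subspaces
$$\mathbb R(p-q),\qquad \operatorname{span}(L-p),\qquad \operatorname{span}(L-q)\qquad(L\in\mathcal L),$$
and select its block. The lines $p+\mathbb Rv$ and $q+\mathbb Rv$ can meet $\bigcup\mathcal L$ only in $p$ and $q$, respectively. An off-diagonal pair shared with an earlier block would therefore be $(p,q)$ or $(q,p)$. Neither lies in an earlier block.

For a task $y\in D$, choose a nonzero $v\in V(y)$ outside all the subspaces $\operatorname{span}(L-y)$, and select its block. Its only line can meet $\bigcup\mathcal L$ only in $y$, so again no off-diagonal pair is shared.

(c) *The kernel.* Every off-diagonal pair now lies in exactly one selected block. The partial kernels, together with $\eta(x,x)=0$, define $\eta$ on $X\times X$. By (a), it is admissible and satisfies (1). Properties (2) and (3) hold by construction. □

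The selection in (b) follows the classical transfinite method used by Mazurkiewicz [8] for two-point sets. It gives the following counterpart of the criterion in [5].

**Corollary 4.1** *Let $f:\mathbb R^N\to\mathbb R^n$ be locally Lipschitz. The function $\tilde f(x,c)=f(x)$ on $\mathbb R^N\times\mathbb R^3$ is pseudoinvex for some admissible kernel if and only if any two points of $\mathbb R^N$ are joined by a link for $f$.*

*Proof* Since $\partial\tilde f_i=\partial f_i\times\{0\}$, the links for $\tilde f$ are exactly the links for $f$ with three arbitrary coordinates appended. Necessity follows from Lemma 3.1, and sufficiency from Theorem 4.1 with $D=\emptyset$. □

## 5 Variational-like inequalities without efficient solutions

The main result is the following.

**Theorem 5.1** *There are a function $f=(f_1,f_2):\mathbb R^8\to\mathbb R^2$ and a smooth quadric hypersurface $M$ such that $E=\emptyset$ and $W=M$. The component $f_1$ is linear. The component $f_2$ is locally Lipschitz, Fréchet differentiable everywhere and $C^\infty$ outside $M$. Moreover, for every closed set $A\subseteq M$ there is an admissible kernel for which:*

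1. *$f$ is pseudoinvex;*
2. *$\partial f$ is C-pseudomonotone;*
3. *$S_M=S_P=S_S=A$.*

The function $f_2$ will vanish on $M$, while its gradients near $M$ keep nonzero tangential components. The oscillation is of the familiar $t^2\sin(1/t)$ type. The difficulty is to combine it with (L1), which requires identical values along two parallel segments for every pair of points. We achieve this by making the oscillation periodic at each scale, and by choosing a quadric that parallel lines can cross in opposite directions.

**Lemma 5.1** *There are $\beta>0$ and a Lipschitz function $g:\mathbb R\times\mathbb R^2\to[0,\infty)$ with the following properties.*

1. *$g(-u,z)=g(u,z)$. For $u\ne0$, $g$ is positive and $C^\infty$. For $|u|\le1$, $g(u,z)\le3u^2$.*
2. *For $u\ne0$, one has $u\,g_u>0$ and $\|\nabla_zg\|\le|g_u|/4$.*
3. *For every $r>0$ there is $\ell\in(0,r)$ such that $g(u,z+m)=g(u,z)$ whenever $|u|\le r$ and $m\in\ell\mathbb Z^2$.*
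4. *For every $z$, each of the eight vectors $(\pm1,\pm\beta,\pm\beta)$ is the gradient of $g$ at points with $u\ne0$ arbitrarily close to $(0,z)$.*

*Proof* Fix a smooth $\chi:\mathbb R\to[0,1]$ with compact support in $(1,2)$ and $\chi(3/2)=1$. For $u>0$, put
$$\rho(u,z)=u+\varepsilon\sum_{k\in\mathbb Z}2^{-k}\chi(2^ku)\big(\sin(2\pi2^kz_1)+\sin(2\pi2^kz_2)\big),$$
and put $\rho(0,z)=0$. The sum is locally finite for $u>0$, and at most one term is nonzero at each point. Fix $\varepsilon>0$ so small that
$$|\rho-u|\le u/2,\qquad|\rho_u-1|\le1/2,\qquad\|\nabla_z\rho\|\le1/8 .$$

Let $t_k=\frac32\,2^{-k}$. Choose a smooth $\theta:(0,\infty)\to(0,1]$ such that, for $k\ge0$,
$$\theta(t_k)=1,\qquad\int_{2^{-k}}^{2^{1-k}}\theta\le4^{-k}.$$
Then $\Theta(t)=\int_0^t\theta$ satisfies $\Theta(t)\le\frac43t^2$ on $[0,2]$. The function $g(u,z)=\Theta(\rho(|u|,z))$ is Lipschitz and has properties (1) and (2).

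For (3), choose $k$ with $2^{-k}<r\le2^{1-k}$ and put $\ell=2^{-k}$. Only terms with index at least $k$ contribute when $|u|\le r$. They are all $\ell\mathbb Z^2$-periodic.

For (4), take $k\ge0$, $u=\pm t_k$ and $z=2^{-k-1}(m_1,m_2)$ with integers $m_1,m_2$. The sines of index $k$ vanish, so $\rho(|u|,z)=t_k$ and
$$\nabla g(u,z)=\big(\pm1,\ 2\pi\varepsilon(-1)^{m_1},\ 2\pi\varepsilon(-1)^{m_2}\big).$$
Letting $k\to\infty$ gives (4) with $\beta=2\pi\varepsilon$. □

Write points of $\mathbb R^8$ as $x=(x_\tau,x_a,x_z,x_b,x_c)$, where $x_\tau,x_a\in\mathbb R$ and $x_z,x_b,x_c\in\mathbb R^2$. Define
$$U(x)=x_a+x_z\cdot x_b,\qquad M=\{U=0\},\qquad f_1(x)=x_\tau,\qquad f_2(x)=g(U(x),x_z).$$
By Lemma 5.1(1), $f$ has the regularity stated in Theorem 5.1, and $\nabla f_2=0$ on $M$.

Decreasing $x_\tau$ lowers $f_1$ without changing $f_2$, so $E=\emptyset$. Points of $M$ minimize $f_2$. Every other point is strictly dominated by a point of $M$ with smaller first coordinate. Hence $W=M$.

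We have
$$U(x+tv)=U(x)+t\,U'(x)v+t^2\,v_z\cdot v_b,\qquad U'(x)v=v_a+x_z\cdot v_b+x_b\cdot v_z.\tag{5.1}$$
Consider a line $x+\mathbb Rv$ with $v_z\cdot v_b=0$. Along it, $U$ is affine with slope $\alpha=U'(x)v$. We call the line

- *steep* if $\alpha\ne0$ and $\|v_z\|\le2|\alpha|$;
- *level* if $\alpha=0$ and $v_z=0$;
- *singular* if it lies in $M$ and $v_z\ne0$.

These notions do not depend on the parametrization of the line.

**Lemma 5.2**

1. *A steep line meets $M$ in one point $x+t^*v$, and $(t-t^*)\langle\nabla f_2(x+tv),v\rangle>0$ for $t\ne t^*$.*
2. *On a level line, $f_2$ is constant and $\langle\partial f_2(\cdot),v\rangle=\{0\}$.*
3. *If $x\in M$ and the line is steep or singular, then $\langle\partial f_2(x),v\rangle$ contains numbers of both signs.*

*Proof* At every point $w$,
$$\langle\nabla f_2(w),v\rangle=g_u\,U'(w)v+\nabla_zg\cdot v_z,\tag{5.2}$$
where the derivatives of $g$ are evaluated at $(U(w),w_z)$.

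(1) By Lemma 5.1(2), on a steep line and outside $M$ the second term of (5.2) is at most half the first in absolute value. The sum therefore has the sign of $U(x+tv)\alpha=(t-t^*)\alpha^2$.

(2) Both $U$ and the $z$-coordinate are constant on the line. As $w$ approaches a point of the line, (5.2) tends to zero, because $g_u$ is bounded, $U'(w)v\to0$ and $v_z=0$. The gradient formula for $\partial f_2$ gives the claim.

(3) Near $x$, the values $U(w)$ and $w_z$ can be prescribed independently by adjusting $w_a$. By Lemma 5.1(4) and (5.2), there are limits $\xi$ of gradients at points outside $M$ tending to $x$ with
$$\langle\xi,v\rangle=\pm\big(|\alpha|+\beta\|v_z\|_1\big).$$
Both signs occur, and the expression in parentheses is positive. □

**Lemma 5.3** *For $p\ne q$ there is a thick set $V(p,q)$ of links from $q$ to $p$ whose two lines are both steep, both singular, or both level and disjoint from $M$.*

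*Proof* Condition (L2) is automatic for the linear function $f_1$. For $f_2$, it is vacuous on level and singular lines, and follows from Lemma 5.2(1) on steep lines. It remains to arrange (L1).

We always take $v_\tau=p_\tau-q_\tau$, which gives (L1) for $f_1$. Put $\delta=p_z-q_z$. By (5.1),
$$U'(p)v-U'(q)v=\delta\cdot v_b+(p_b-q_b)\cdot v_z.\tag{5.3}$$

*Case (I): $p,q\in M$.* Choose $v_z\ne0$ orthogonal to $p_b-q_b$. Put $v_b=0$ and $v_a=-q_b\cdot v_z$. Both lines are singular, so $f_2$ vanishes on them.

*Case (II): $\delta=0$, and $p,q$ are not both in $M$.* Put $v_z=0$ and $v_b=(1,0)$. Choose $v_a$ so that $U'(q)v=U(p)-U(q)$. By (5.3), $U'(p)v$ has the same value. Thus $p_t$ and $q_t$ have the same $z$-coordinate and the same value of $U$, which gives (L1). If $U(p)\ne U(q)$, both lines are steep. Otherwise both are level and miss $M$.

*Case (III): $\delta\ne0$, and $p,q$ are not both in $M$.* Choose $\sigma\in\{1,-1\}$ with $\sigma U(p)U(q)\le0$. Put
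$$\alpha=\sigma U(p)-U(q),\qquad r=|\alpha|=|U(p)|+|U(q)|>0,$$
and take $\ell<r$ from Lemma 5.1(3).

The coset $\delta+\ell\mathbb Z^2$ contains a point $\zeta$ with $\|\zeta\|\le\ell$. One of the three noncollinear points $\zeta$, $\zeta+(\ell,0)$, $\zeta+(0,\ell)$ lies outside $\mathbb R\delta$. Let $v_z$ be such a point. Then $\|v_z\|\le2|\alpha|$ and $m=\delta-v_z\in\ell\mathbb Z^2$.

Since $v_z$ and $\delta$ are linearly independent, there is $v_b$ with
$$v_z\cdot v_b=0,\qquad\delta\cdot v_b=(\sigma-1)\alpha-(p_b-q_b)\cdot v_z.$$
Choose $v_a$ so that $U'(q)v=\alpha$. Then (5.3) gives $U'(p)v=\sigma\alpha$, and both lines are steep. For $t\in[0,1]$,
$$U(p_t)=U(p)-(1-t)\sigma\alpha=\sigma U(q_t),\qquad(p_t)_z=(q_t)_z+m,\qquad|U(q_t)|\le r.$$
Evenness and periodicity of $g$ now give $f_2(p_t)=f_2(q_t)$.

In every case $(v_z,v_b)\ne0$, and $v_c\in\mathbb R^2$ is arbitrary. Varying $v_c$ gives a thick set. □

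*Proof of Theorem 5.1* Fix a closed set $A\subseteq M$ and put $D=M\setminus A$. For $y\in D$, choose $\kappa>0$ with $2\kappa<\operatorname{dist}(y,A)$, where the distance to the empty set is infinite. Put
$$V(y)=\{(-\kappa,0,0,0,c):\|c\|\le\kappa\}.$$
This set is thick. Each of its vectors $v$ is a link from $y$ to $y+v$ whose line is level and whose segment misses $A$.

Apply Theorem 4.1 to these sets and those of Lemma 5.3. We obtain an admissible kernel satisfying (1). By Theorem 4.1(2), it has the following property:

(∗) If $v=\eta(x,y)\ne0$, the lines $x+\mathbb Rv$ and $y+\mathbb Rv$ are both steep, both singular, or both level. If $y\in A$, they are not level.

To prove (2), let $w=\eta(y,x)$ and suppose $\langle\partial f(x),w\rangle\subseteq C$. Then $w\ne0$ and $w_\tau\ge0$. By skewness, we must show $\langle\partial f(y),w\rangle\subseteq C$. If the lines are level, both sets equal $\{(w_\tau,0)\}$.

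Otherwise Lemma 5.2(3) forces $x\notin M$. The lines are then steep, and $\langle\nabla f_2(x),w\rangle>0$. Lemmas 3.1(2) and 5.2(1) give $f_2(y)=f_2(x+w)>f_2(x)$. Pseudoinvexity yields $\langle\partial f_2(y),w\rangle\subseteq(0,\infty)$, as required.

To prove (3), first let $y\in A$, $x\in\mathbb R^8$ and $v=\eta(x,y)$. If $v=0$, the conditions in (MVLI) and (SVLI) hold because $0\notin-C$.

If $v\ne0$, then (∗) and Lemma 5.2(3) show that $\langle\partial f_2(y),v\rangle$ contains a positive number. So does $\langle\partial f_2(x),v\rangle$. For $x\in M$ the reason is the same. For $x\notin M$ it follows from $f_2(y)<f_2(x)$, pseudoinvexity and skewness. Hence $A\subseteq S_S\cap S_M$.

Next let $y\in M\setminus A$. There is $v\in V(y)$ with $\eta(y+v,y)=v$. By Lemma 5.2(2),
$$\langle\partial f(y+tv),v\rangle=\{(-\kappa,0)\}\subseteq-C\qquad(0\le t\le1).$$
Thus $y\notin S_P\cup S_S$. Finally, Theorem 3.1 gives $S_M\subseteq S_P$ and $S_P\cup S_S\subseteq M$. All three solution sets therefore equal $A$. □

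**Corollary 5.1** *Let $X$ be a Banach space of dimension at least eight, possibly infinite, and let $n\ge2$. There are an admissible kernel and a differentiable, locally Lipschitz, pseudoinvex $f:X\to\mathbb R^n$, with $\partial f$ C-pseudomonotone, such that*
$$E=\emptyset\ne S_M=S_P=S_S=W.$$

*Proof* Write $X=\mathbb R^8\oplus X'$ with $X'$ closed, and take $A=M$ in Theorem 5.1. Let the objectives be independent of the second summand, and use the kernel $x'-y'$ on it. Add $n-2$ copies of $f_1$. The sets $\langle\partial f(\cdot),\eta(\cdot,\cdot)\rangle$ are those of Theorem 5.1 with the first coordinate repeated, so all the assertions carry over. □

**Remark 5.1** The failure is not caused by the convex hull in the Clarke subdifferential. The subgradients used in Lemma 5.2(3) are limits of gradients at smooth points. So Theorem 5.1(3) also holds for the smaller limiting subdifferential. If $\partial f$ is replaced by $\nabla f$, however, the Minty solution set becomes empty, since $\nabla f_2=0$ on $M$. This agrees with [12].

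**Remark 5.2** The quantification in (MVLI) matters. If $h$ is constant on $[y,y+v]$, then $h^\circ(y_t;\pm v)\ge0$, and so $0\in\langle\partial h(y_t),v\rangle$ for $0<t<1$. For pseudoinvex $f$ and admissible $\eta$, the proof of Theorem 3.3 therefore shows that the stronger requirement
$$\langle\partial f(x),\eta(x,y)\rangle\cap(-C)=\emptyset\qquad\forall x\in K$$
does imply efficiency. In Corollary 5.1 this requirement has no solution, whereas every weakly efficient point solves (MVLI).

Theorems 4.2 and 4.4 of [11] give $S_S\subseteq S_M$ and $S_P\subseteq S_M$ under C-pseudomonotonicity. The next example shows that pseudoinvexity cannot replace that hypothesis in either theorem.

**Example 5.1** Now write $x=(x_\tau,x_a,x_z,x_c)\in\mathbb R\times\mathbb R\times\mathbb R^3\times\mathbb R^3$. Let $\psi:\mathbb R^3\to\mathbb R$ be Lipschitz and vanish on the axes $\mathbb Re_1$ and $\mathbb Re_2$. Assume that for each $z$ there is $e(z)\in\{\pm e_1,\pm e_2\}$ such that $\psi$ is constant on $[z-e(z),z]$. Put
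$$H(x)=x_a+\psi(x_z),\qquad f(x)=(x_\tau,|H(x)|).$$
Clearly $E=\emptyset$.

Label two-element sets containing the origin so that $q=0$. For arbitrary $c\in\mathbb R^3$, use the vectors
$$v=\begin{cases}(p_\tau,\,0,\,e(p_z),\,c)&\text{if }q=0\text{ and }H(p)=0,\\(p_\tau-q_\tau,\,H(p)-H(q),\,0,\,c)&\text{otherwise.}\end{cases}$$
These are links. In the first case $H$ vanishes on both segments. In the second, $H(w+tv)=H(w)+tv_a$ for all $w$, which gives (L1) and (L2). If $0\notin\{p,q\}$, discard the vectors in $\mathbb Rp\cup\mathbb Rq$, so that the remaining lines miss the origin.

Theorem 4.1, with $D=\emptyset$, gives an admissible kernel for which $f$ is pseudoinvex. Every nonzero $v=\eta(x,0)$ is of one of two kinds:

- (i) $v_a\ne0$ and $v_z=0$;
- (ii) $v_a=0$, and $v_z$ is a nonzero multiple of $e_j$ with $j\in\{1,2\}$.

In case (i), $f_2(tv)=t|v_a|$, so $f_2^\circ(tv;v)>0$ for all $t\ge0$. We now make two choices of $\psi$.

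(a) Let $\psi(z)=\min\{|z_1|,|z_2|\}$. Choose $e(z)$ so that moving from $z$ to $z-e(z)$ increases the larger of $|z_1|$ and $|z_2|$. For either sign, there are open sets arbitrarily near the origin on which $f_2(x)=x_a\pm(x_z)_j$. Hence $f_2^\circ(0;v)>0$ in case (ii) too, and $0\in S_S$. But $f$ is piecewise linear, so Theorem 3.3(2) gives $S_M=S_P=\emptyset$.

(b) Take $\chi$ and $t_k$ from the proof of Lemma 5.1. Let $j(k)=1$ for odd $k$ and $j(k)=2$ for even $k$, and put
$$\psi(z)=\sum_{k\ge0}2^{-k}\chi(2^kz_3)\sin(2^kz_{j(k)}).$$
This function is Lipschitz and vanishes for $z_3\le0$. At each height $z_3$ it is independent of $z_1$ or of $z_2$, so $e(z)$ exists.

In case (ii), every point $tv$ is a limit of points at which $H>0$, $z_3=t_k$, $j(k)=j$, and $\cos(2^kz_j)$ equals the sign of $(v_z)_j$. At those points the derivative of $f_2$ along $v$ is $\|v_z\|$. Hence $f_2^\circ(tv;v)>0$ for all $t\ge0$, and $0\in S_P$.

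On the other hand, take $x=(-1,0,-e_3,0)$ and $v=\eta(x,0)$. Lemma 3.1(2) gives $f(v)=f(x)=(-1,0)$, so $v_\tau=-1$ and $v_a=0$. Near $x$ we have $f_2(w)=|w_a|$. Therefore $\langle\partial f(x),v\rangle=\{(-1,0)\}$, and $0\in S_P\setminus S_M$.

## 6 Conclusion

For locally Lipschitz pseudoinvex objectives and a skew kernel with Condition (C), Minty solutions in the sense of [11] are weakly efficient but need not be efficient. This remains so when the objectives are differentiable and their subdifferential is C-pseudomonotone. The Minty principle is restored by continuity of the kernel in one argument, by $C^1$ objectives, or by path differentiability on $\mathbb R^N$. We have not determined the least dimension in which it can fail, nor whether a counterexample can have a Borel kernel.

## References

1. Al-Homidan, S., Ansari, Q.H.: Generalized Minty vector variational-like inequalities and vector optimization problems. J. Optim. Theory Appl. **144**, 1–11 (2010)
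2. Ansari, Q.H., Rezaie, M., Zafarani, J.: Generalized vector variational-like inequalities and vector optimization. J. Global Optim. **53**, 271–284 (2012)
3. Bolte, J., Pauwels, E.: Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. Math. Program. **188**, 19–51 (2021). Numbering as in arXiv:1909.10300
4. Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)
5. Craven, B.D., Glover, B.M.: Invex functions and duality. J. Austral. Math. Soc. Ser. A **39**, 1–20 (1985)
6. Giannessi, F.: On Minty variational principle. In: New Trends in Mathematical Programming, pp. 93–99. Kluwer, Dordrecht (1998)
7. Long, X.J., Peng, J.W., Wu, S.Y.: Generalized vector variational-like inequalities and nonsmooth vector optimization problems. Optimization **61**, 1075–1086 (2012)
8. Mazurkiewicz, S.: Sur un ensemble plan qui a avec chaque droite deux et seulement deux points communs. C. R. Soc. Sci. Varsovie **7**, 382–384 (1914)
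9. Mohan, S.R., Neogy, S.K.: On invex sets and preinvex functions. J. Math. Anal. Appl. **189**, 901–908 (1995)
10. Nishioka, A.: Revisiting invex functions: explicit kernel constructions and characterizations. arXiv:2510.05523 (2025)
11. Rezaie, M., Zafarani, J.: Vector optimization and variational-like inequalities. J. Global Optim. **43**, 47–66 (2009)
12. Yang, X.M., Yang, X.Q.: Vector variational-like inequality with pseudoinvexity. Optimization **55**, 157–170 (2006)
13. Yang, X.M., Yang, X.Q., Teo, K.L.: Generalized invexity and generalized invariant monotonicity. J. Optim. Theory Appl. **117**, 607–625 (2003)
14. Yang, X.M., Yang, X.Q., Teo, K.L.: Some remarks on the Minty vector variational inequality. J. Optim. Theory Appl. **121**, 193–201 (2004)
15. Zălinescu, C.: A critical view on invexity. J. Optim. Theory Appl. **162**, 695–704 (2014). See also arXiv:1203.1152
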